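# On the Price of Differentially Private Conversations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan, Mansour, Moran, Nissim and Stemmer introduced challenge differential privacy to protect the users of a chatbot that learns from its conversations. Their learner makes $\tilde O(d^2/\varepsilon^2)$ mistakes on a class of Littlestone dimension $d$, provided that each user speaks once. We ask what it costs to hide an entire conversation.

We show that the worst-case cost is $\tilde\Theta(d^2)$ mistakes for constant $\varepsilon$. A black-box transformation achieves $\tilde O(d^2/\varepsilon^2)$ for conversations of any length, even when they are adaptive and interleaved. Conversely, binary prediction with $2^d$ experts requires $\tilde\Omega(d^2/\varepsilon)$ mistakes, regardless of running time. Hence conversations are polynomially harder to protect than single examples, for which $\tilde O(d^{3/2}/\varepsilon)$ mistakes are known to suffice on this class. For general label sets we prove a lower bound of $\tilde\Omega(d^2/\varepsilon^2)$, which is tight in both parameters.

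## 1 Introduction

Consider a service that answers questions and learns from the corrections it receives. Its answers to Alice must depend on her questions, but its answers to everyone else should reveal almost nothing about her. Kaplan et al. (2023) formalized this requirement as *challenge differential privacy*. Their general definition allows each user an arbitrary interaction with the service. In their learning algorithm, however, a user holds just one labeled example.

Longer conversations raise two issues.

1. A single user may teach the service a large part of everything there is to learn, and all of it must be hidden.
2. Conversations overlap, so the service cannot finish with one user before learning from the next.

Group privacy handles conversations of length $m$ by replacing $\varepsilon$ with $\varepsilon/m$, which multiplies the mistake bound by $m^2$. On the other hand, the service may use Alice's corrections freely when answering Alice, so long conversations also help. We determine the net effect.

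### 1.1 Private Online Classification with Conversations

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be a hypothesis class. In each of $T$ rounds, a user $u_t$ presents a point $x_t$, receives a prediction $\hat y_t$, and reveals a label $y_t$. The rounds of one user form a *conversation*. The sequence is *realizable* if some $h\in\mathcal H$ agrees with all its labels. The learner may output $\bot$, which counts as a mistake. Our question is:

> *How many mistakes are needed if each conversation must be hidden, as a whole, from all the other users?*

Our first result removes the penalty for length.

**Theorem 1.1.** Let $\mathcal A$ be a deterministic learner that makes at most $d\ge1$ mistakes on every realizable sequence, and let $\varepsilon,\delta,\beta\in(0,1]$. There is an efficient black-box transformation of $\mathcal A$ into a learner that is $(\varepsilon,\delta)$-challenge-DP for conversations and has the following guarantee. Against every adaptive adversary that produces realizable sequences, with probability at least $1-\beta$ it makes
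$$O\left(\frac{d^2}{\varepsilon^2}\log^3\frac{2T}{\beta\delta}\right)$$
mistakes in total, and fewer than $10d$ in each conversation.

Our main result is that the quadratic overhead is necessary. The class of *$N$ experts* has domain $\{0,1\}^N$ and consists of the $N$ coordinate functions. Without privacy, $2^d$ experts can be learned with $d$ mistakes.

**Theorem 1.2.** Let $d$ be sufficiently large, $1\le m\le d$, $\varepsilon\in(0,1]$, $\delta\le\varepsilon/d$ and $T\ge d^2/\varepsilon$. Consider any learner for $2^d$ experts that is $(\varepsilon,\delta)$-challenge-DP for conversations. On some realizable sequence with conversations of length at most $m$, its expected number of mistakes is
$$\Omega\left(\frac{d\,m}{\varepsilon\log^5 d}\right).$$
In particular, conversations of length $d$ force $\tilde\Omega(d^2/\varepsilon)$ mistakes.

When labels can be long strings, as for a chatbot, the dependence on $\varepsilon$ in Theorem 1.1 is optimal too.

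**Theorem 1.3.** Let $\varepsilon\in(0,1]$, $d\ge C\log(2/\varepsilon)$ for a large constant $C$, $\delta\le\varepsilon^2/(6d)$ and $T\ge d^2/\varepsilon^2$. There is a finite multiclass hypothesis class of Littlestone dimension at most $d$ with the following property. Every learner that is $(\varepsilon,\delta)$-challenge-DP for conversations makes
$$\Omega\left(\frac{d^2}{\varepsilon^2\log^3(d/\varepsilon)}\right)$$
expected mistakes on some realizable sequence with conversations of length at most $d$.

Both lower bounds use fixed sequences of non-overlapping conversations, and need privacy only against non-adaptive attackers. We leave open the exact dependence on $\varepsilon$ for binary labels, and whether Theorem 1.2 is tight for $m\ll d$.

#### 1.1.1 Construction overview

**The upper bound.** As in algorithm `POP` of Kaplan et al., each user trains one random copy of $\mathcal A$ out of $k$, and the copies vote. When the copies vote on a query of Alice, we also show each of them her earlier examples. Thus her own conversation influences all of her votes, but only one vote of anybody else.

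**The lower bound.** The proof has three steps.

1. We regard the users as vertices, with one graph for each of about $d$ *topics*. A conversation asks for the user's label in every topic. Vertices labeled 0 are isolated, and vertices labeled 1 contain no large independent set. Without privacy, it suffices to predict 1 whenever a vertex has an earlier neighbor.
2. We draw the graphs so that a new vertex ranges continuously from isolated to well connected. A fingerprinting argument shows that the first $\tilde\Omega(d)$ users cannot be served well while their edges are hidden.
3. We encode the graphs as expert advice. The difficulty is that changing Alice's edges must leave the other users' advice unchanged, although this advice has to reflect the edges among them. We draw each expert from a *no-signalling* distribution: its joint advice to any set of users depends only on the edges inside that set. We construct such a distribution that guesses all $\tilde\Omega(d^2)$ labels correctly with probability $2^{-\tilde O(d)}$.

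#### 1.1.2 Comparison with Kaplan et al. (2023) and Asi et al. (2023)

Theorem 1.1 builds directly on `POP`. It improves the bound $\tilde O(d^2m^2/\varepsilon^2)$ obtained from `POP` by group privacy, and our lower bounds show that its exponents cannot be improved in general.

For $2^d$ experts and one example per user, Asi et al. (2023) achieve $\tilde O(d^{3/2}/\varepsilon)$ mistakes on fixed realizable sequences, even while publishing the expert they follow. Theorem 1.2 shows that this is impossible for conversations, even if only predictions are released. We are not aware of an earlier published lower bound that is superlinear in $d$ for private online prediction.

### 1.2 Additional Related Work

Golowich and Livni (2021) and Lyu (2025) study private online learners that publish hypotheses. Cohen et al. (2024) and Sanyal (2026) separate that model from private prediction through the dependence on $T$. These works protect single examples. Ghazi, Kumar and Manurangsi (2021) show that very few users suffice for user-level private learning when each holds many samples from one common distribution. Our conversations have no such structure.

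Hiding a user's queries was studied as *analyst privacy* by Dwork, Naor and Vadhan (2012), who proved a lower bound for stateless mechanisms. Hsu, Roth and Ullman (2013) gave mechanisms that hide an analyst's whole workload from all other analysts. Our lower bounds allow arbitrary state.

We use several known ideas. Lemma 5.1 is a fingerprinting argument (Tardos, 2003; Bun, Ullman and Vadhan, 2014; Dwork et al., 2015), in the score-function form of Cai, Wang and Zhang (2023). Duplicating users to gain a factor $1/\varepsilon$ is standard in that literature. Hiding a code under one-time pads, as in Appendix B, follows Ullman (2013) and Hardt and Ullman (2014). No-signalling distributions are familiar from Popescu and Rohrlich (1994), and specifying consistent marginals by inclusion–exclusion from Sherali and Adams (1990). Our utility proof uses privacy to protect the algorithm's own coins, an idea of Hassidim et al. (2020).

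## 2 Preliminaries

**Notation.** We write $X\approx_{(\varepsilon,\delta)}Y$ if $\Pr[X\in E]\le e^\varepsilon\Pr[Y\in E]+\delta$ for all events $E$, and likewise with $X$ and $Y$ exchanged. The prediction of $\mathcal A$ on $x$ after the examples $S$ is $\mathcal A(x;S)$.

**Littlestone dimension.** We only use that this dimension equals the optimal mistake bound of a deterministic non-private learner. This holds for binary labels (Littlestone, 1988) and for general labels (Daniely et al., 2015).

**Sparse sequences of bits.** The following is a variant of the sparse vector analysis (Hardt and Rothblum, 2010; Cohen and Lyu, 2023). We prove it in Appendix A.

**Lemma 2.1.** Two processes each generate $T$ bits. After each prefix, one of the following holds:

- the step is *idle*, and the next bit is 0 in both processes;
- the next bit is 1 with probabilities $p,p'\in(0,1)$, respectively, whose log-odds differ by at most $\alpha$.

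Suppose that all steps after the $r$th one-bit are idle. If $r\ge\Lambda\ge1$, $\varepsilon\le1$ and $\alpha\le\varepsilon/\sqrt{200r\Lambda}$, then the two outputs are $\approx_{(\varepsilon,e^{-\Lambda})}$.

## 3 Challenge Differential Privacy for Conversations

We specialize the general game of Kaplan et al. (2023, Appendix A) to prediction, and allow conversations to overlap.

> **`ConversationGame`**, with a learner $\mathcal M$, an adversary $\mathcal B$ and a secret bit $b$.
>
> In each of $T$ rounds:
> 1. $\mathcal B$ names a user. At most once, when naming a new user, it declares this user to be the *challenge* and supplies two interactive programs $\mathcal I_0,\mathcal I_1$.
> 2. If the user is not the challenge, $\mathcal B$ chooses the point, sees the prediction of $\mathcal M$, and chooses the label.
> 3. Otherwise, $\mathcal B$ may send a message to $\mathcal I_b$, which then plays the round with $\mathcal M$ or skips it. $\mathcal B$ sees nothing of this round.
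>
> Output the view of $\mathcal B$, including its coins.

**Definition 3.1.** A learner is *$(\varepsilon,\delta)$-challenge-DP for conversations* if, for every adversary, the outputs of the game with $b=0$ and $b=1$ are $\approx_{(\varepsilon,\delta)}$. The inputs need not be realizable.

**Joint privacy and groups.** The definition implies joint differential privacy (Kearns et al., 2015) at the level of users. Changing users one at a time gives the only consequence needed for our lower bounds.

**Fact 3.2.** Consider two fixed sequences with the same user in each round, which differ only in the examples of $g$ users. The predictions given to the remaining users are $\approx_{(g\varepsilon,\;ge^{g\varepsilon}\delta)}$.

## 4 A Private Learner for Conversations

> **Algorithm `ForkPOP`**
>
> **Parameters:** $\Lambda=\ln\frac{5T^2}{\beta\delta}$, $\;k=\lceil10^8d\Lambda^3/\varepsilon^2\rceil$, $\;\eta=10\Lambda/k$.
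>
> Each user $u$ has an independent uniform index $\ell(u)\in[k]$ and a counter $F_u$, initially 0. When $u$ presents a point $x$:
> 1. For $j\in[k]$, let $S_{j,u}$ consist of the past examples that belong to $u$ or to a user with index $j$, in chronological order. Compute the *vote* $v_j=\mathcal A(x;S_{j,u})$.
> 2. If $F_u\ge10d$, the round is *blocked*: output $\bot$ and go to Step 6.
> 3. Let $c$ be the multiplicity of the most common vote. Set $F=\sum_{u'}F_{u'}$ and $q=c-F/(600d)$.
> 4. Draw a bit $\sigma$ with $\Pr[\sigma=1]=1/(1+e^{\eta(q-0.7k)})$.
> 5. If $\sigma=1$, output $\bot$ and increment $F_u$. Otherwise output the most common vote, breaking ties by a fixed rule.
> 6. Receive the label and store the example.

The term $F/(600d)$ replaces the private halting rule of `POP`. A learner that abstains too often gradually stops answering, and no single user has much effect on this process. Note that
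$$q\ge0.8k\implies\Pr[\sigma=1]\le e^{-\Lambda},\qquad q\le0.6k\implies\Pr[\sigma=0]\le e^{-\Lambda}.\tag{1}$$

We number the users in the order in which the adversary first names them, and regard $\ell(1),\dots,\ell(T)$ as drawn in advance. Let $\delta'=5Te^{-\Lambda}\le\delta$. We begin with privacy. Part (b) below will be used for utility.

**Theorem 4.1.**

(a) `ForkPOP` is $(\varepsilon,\delta')$-challenge-DP for conversations.

(b) Consider an adversary that declares no challenge, and so sees every round. Fix a user $u$ and the indices of all other users. The adversary's views under any two values of $\ell(u)$ are $\approx_{(\varepsilon,\delta')}$.

*Proof.* Each part compares two executions. Fix the adversary's coins, and in part (a) also fix all the indices. Call a round *visible* if the adversary sees it.

Define *reference votes* for a visible round as follows. In part (a), compute the votes with the challenge user's examples deleted. In part (b), compute them as if $\ell(u)$ lay outside $[k]$. Let $F^\circ$ count the earlier visible rounds with $\sigma=1$, and let $q^\circ$ be the score computed from the reference votes and $F^\circ$.

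These quantities are determined by the adversary's view, in the same way in both executions. So is whether a visible round is blocked. In either execution, the actual votes differ from the reference votes in at most one position, and $0\le F-F^\circ\le10d$. Hence $|q-q^\circ|\le2$.

We modify the visible rounds of both executions in two ways:

- When $\sigma=0$, we output the most common reference vote.
- Once $F^\circ$ reaches $r=240kd$, we block every visible round.

If $q>0.6k$, then $F<r$ and $c-1>k/2$, so neither change has any effect. The modification therefore alters the view only if the original execution draws $\sigma=0$ with $q\le0.6k$. By (1), this has probability at most $Te^{-\Lambda}$.

In the modified executions, the view is determined by the bits $\sigma$ of the visible unblocked rounds. Treat all other rounds as idle. Given the previous bits, the probability that the next bit is 1 is an average of the probabilities in Step 4 over scores within distance 2 of $q^\circ$. Its log-odds thus differ between the executions by at most $4\eta$. Our choice of $k$ gives
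$$4\eta=\frac{40\Lambda}{k}\le\frac{\varepsilon}{\sqrt{200r\Lambda}}.$$
By Lemma 2.1, the modified views are $\approx_{(\varepsilon,e^{-\Lambda})}$. Undoing the modification increases the additive term to at most $e^{-\Lambda}+(1+e^\varepsilon)Te^{-\Lambda}\le\delta'$. ∎

We turn to utility. In `POP`, a mistake is charged to a copy chosen with fresh randomness. Here $\ell(u)$ may have been affecting other conversations long before $u$ makes a mistake. Part (b) allows us to charge the mistake anyway.

**Theorem 4.2.** Against every adaptive adversary that produces realizable sequences, with probability at least $1-\beta$, `ForkPOP` makes fewer than $60kd$ mistakes in total and fewer than $10d$ in each conversation.

*Proof.* Let $\mathrm{err}(u,j)$ count the rounds of user $u$ in which vote $j$ is wrong. These votes are predictions of $\mathcal A$ along one realizable subsequence, so $\mathrm{err}(u,j)\le d$. All users with index $j$ share the same subsequence for vote $j$, so
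$$\sum_u\mathrm{err}(u,\ell(u))\le kd.\tag{2}$$
Moreover, $S_{j,u}$ contains the examples of $u$ whether or not $\ell(u)=j$. Hence $\mathrm{err}(u,j)$ is a function of the view and the *other* users' indices.

Call a round *bad* if more than $k/10$ of its votes are wrong. Every user has fewer than $10d$ bad rounds, and the total number $B$ of bad rounds satisfies
$$B\le\frac{10}{k}\sum_{u,j}\mathrm{err}(u,j).$$

Let $G$ be the event that $\sigma=1$ is never drawn when $q\ge0.8k$. By (1), $\Pr[\neg G]\le Te^{-\Lambda}$.

We claim that, on $G$, each of the first $60kd$ mistakes occurs in a bad round. Suppose that fewer than $60kd$ mistakes have occurred so far, all in bad rounds. Then no user is blocked and $F<60kd$. If the current round is not bad, the most common vote is correct and $q\ge0.9k-0.1k$. So the output is correct, and the claim follows by induction.

Let $E$ be the event that there are at least $60kd$ mistakes. By the claim,
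$$\mathbb E[B\,\mathbf 1_E]\ge60kd\,(\Pr[E]-Te^{-\Lambda}).\tag{3}$$
The event $E$ is determined by the view. Thus Theorem 4.1(b) gives, for all $u,j,j'$,
$$\mathbb E[\mathrm{err}(u,j)\mathbf 1_E\mid\ell(u)=j']\le e^\varepsilon\,\mathbb E[\mathrm{err}(u,j)\mathbf 1_E\mid\ell(u)=j]+d\delta'.$$
Average over $j$ and $j'$, sum over $u\in[T]$, and apply (2). We obtain
$$\mathbb E[B\,\mathbf 1_E]\le30kd\Pr[E]+10Td\delta'.$$
Together with (3), this yields $\Pr[E]\le2Te^{-\Lambda}+T\delta'/(3k)$. Hence $\Pr[E\cup\neg G]\le4T^2e^{-\Lambda}\le\beta$. Outside this event every mistake is in a bad round, which also gives the bound for each conversation. ∎

Each round requires $k$ runs of $\mathcal A$ on at most $T$ examples. Theorem 1.1 follows.

## 5 The Quadratic Lower Bound

### 5.1 A Guessing Problem on Graphs

An *instance* consists of graphs $G=(G_1,\dots,G_s)$ on the vertex set $[n]$, one per topic, and labels $y\in\{0,1\}^{n\times s}$. It is *$J$-valid* if, for every topic $a$:

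- both endpoints of every edge of $G_a$ have label 1 in topic $a$;
- every independent set of $G_a$ contains at most $J$ vertices with label 1 in topic $a$.

An *$(\varepsilon_0,\delta_0)$-guesser* is a randomized map from instances, valid or not, to matrices $z\in[0,1]^{n\times s}$ with three properties.

- **(G1)** The distribution of the row $z_j$ depends only on the instance restricted to the vertices $1,\dots,j$.
- **(G2)** Flipping the label $y_{j,a}$ changes $\mathbb E[z_{j,a}]$ by at most $1/8$.
- **(G3)** If $z'$ is the output after deleting, in all the graphs, the edges from a vertex $i$ to later vertices, then $(z_j)_{j>i}\approx_{(\varepsilon_0,\delta_0)}(z'_j)_{j>i}$.

**Lemma 5.1.** Let $J$ be an integer, and suppose that
$$2^J\ge24ns,\qquad \varepsilon_0\le1.1,\qquad n-1\le\frac{s}{10^4J\varepsilon_0^2},\qquad\delta_0\le\frac1{60n}.$$
Then every $(\varepsilon_0,\delta_0)$-guesser has a $J$-valid instance on which $\mathbb E\sum_{j,a}|z_{j,a}-y_{j,a}|\ge ns/3$.

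*Proof.* **A random instance.** For $\theta,\theta'\in[0,1]$, define
$$\lambda(\theta')=\tfrac12\max\{\theta',2^{-J}\},\qquad W(\theta,\theta')=\sin^2\left(\frac\pi2\min\left\{1,\frac{\theta}{\lambda(\theta')}\right\}\right).$$
As a function of $\theta$, $W$ is continuously differentiable and nondecreasing from 0 to 1. Its derivative $W'$ vanishes wherever $W\in\{0,1\}$. For $0<\theta<\lambda(\theta')$,
$$\frac{(W')^2}{W(1-W)}=\frac{\pi^2}{\lambda(\theta')^2}.\tag{4}$$

Draw independent uniform labels $y_{j,a}\in\{0,1\}$ and *types* $\theta_{j,a}\in[0,1]$. Given these, for $i<j$ put the edge $\{i,j\}$ in $G_a$ independently with probability
$$w_{i,j,a}=y_{i,a}\,y_{j,a}\,W(\theta_{j,a},\theta_{i,a}).$$
Let $A_{i,j,a}$ be the indicator of this edge.

With probability at least $1-ns2^{-J}\ge23/24$, all types exceed $2^{-J}$. They then lie in the $J$ intervals $(2^{-h},2^{1-h}]$, $h\in[J]$. In any topic, two vertices with label 1 and types in the same interval are adjacent. So the instance is $J$-valid with probability at least $23/24$.

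**Scores.** Write $w=w_{i,j,a}$, and let $w'$ be its derivative with respect to $\theta_{j,a}$. Define
$$\xi_{i,j,a}=(1-\theta_{j,a})\,\frac{w'\,(A_{i,j,a}-w)}{w(1-w)},$$
with $\xi_{i,j,a}=0$ if $w\in\{0,1\}$. Given the types and labels, the scores are independent and have mean zero. Both relevant labels equal 1 with probability $1/4$. Using (4) and $J\ge5$, we get
$$\mathbb E|\xi_{i,j,a}|\le\mathbb E[2w']=\frac12,\qquad 
\mathbb E[\xi_{i,j,a}^2]\le\frac14\int_0^1\frac{\pi^2}{\lambda(\theta')}\,d\theta'=\frac{\pi^2}{2}(1+J\ln2)\le5J.\tag{5}$$

**Accuracy implies correlation with the scores.** Let
$$\Delta_{j,a}=\mathbb E[z_{j,a}\mid y_{j,a}=1]-\mathbb E[z_{j,a}\mid y_{j,a}=0],$$
so that $\mathbb E|z_{j,a}-y_{j,a}|=(1-\Delta_{j,a})/2$.

Fix $(j,a)$. Condition on all types, labels and edges on the vertices $1,\dots,j$, except for $\theta_{j,a}$, $y_{j,a}$ and $(A_{i,j,a})_{i<j}$. Let $f_v(\theta)$ be the conditional expectation of $z_{j,a}$ given also $y_{j,a}=v$ and $\theta_{j,a}=\theta$.

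If $v=0$ or $\theta=0$, then $j$ has no earlier neighbor in $G_a$. By (G1) and (G2), $f_0$ is therefore constant and $f_1(0)\le f_0+1/8$.

By (G1), $f_1$ depends on $\theta$ only through the product distribution of $(A_{i,j,a})_{i<j}$. Differentiating this distribution gives, under the same conditioning,
$$(1-\theta)f_1'(\theta)=\sum_{i<j}\mathbb E[z_{j,a}\,\xi_{i,j,a}\mid y_{j,a}=1,\ \theta_{j,a}=\theta].$$
The left side integrates to $\int_0^1f_1-f_1(0)$. Since these scores vanish when $y_{j,a}=0$, removing the conditioning yields
$$\Delta_{j,a}\le\frac18+2\sum_{i<j}\mathbb E[z_{j,a}\,\xi_{i,j,a}].\tag{6}$$

**Privacy limits the correlation.** Fix $i$, and let $z'$ be the output after the deletion in (G3). With sums over $j>i$ and $a\in[s]$, put
$$Z_i=\sum z_{j,a}\xi_{i,j,a},\qquad Z_i'=\sum z'_{j,a}\xi_{i,j,a},\qquad\Gamma_i=\sum|\xi_{i,j,a}|.$$
Given the types and labels, $z'$ is independent of the deleted edges. By (5),
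$$\mathbb E Z_i'=0,\qquad\mathbb E|Z_i'|\le\sqrt{5J(n-1)s},\qquad\mathbb E\,\Gamma_i\le ns/2.$$

For fixed types and a fixed instance, $Z_i$ and $Z_i'$ are the same function of the two outputs compared in (G3), and this function is bounded in absolute value by $\Gamma_i$. Apply (G3) to its positive and negative parts, and then average over the types and the instance. Since $e^{\varepsilon_0}-1\le2\varepsilon_0$, we get
$$\mathbb E Z_i\le\mathbb E Z_i'+(e^{\varepsilon_0}-1)\,\mathbb E|Z_i'|+2\delta_0\,\mathbb E\,\Gamma_i\le\frac{2\sqrt5}{100}\,s+\frac{s}{60}\le\frac s{16}.$$

Summing (6) now gives $\sum_{j,a}\Delta_{j,a}\le ns/8+2\sum_i\mathbb E Z_i\le ns/4$. The expected total error is thus at least $3ns/8$. Invalid instances contribute at most $ns/24$, so some valid instance has expected error at least $ns/3$. ∎

### 5.2 Experts That Do Not Signal

The next lemma converts graphs into advice.

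**Lemma 5.2.** One can assign to every tuple of graphs $G$ a distribution $\mu_G$ on $\{0,1\}^{n\times s}$ such that:

1. For every $U\subseteq[n]$, the joint distribution of the rows in $U$ depends only on the subgraphs induced on $U$.
2. If $(G,y)$ is $J$-valid, then $\mu_G(y)\ge(en)^{-n}s^{-sJ}$.

*Proof.* A *partial labeling* $\phi$ assigns a row in $\{0,1\}^s$ to each vertex of a set $S\subseteq[n]$. We give it a weight $\nu(\phi)$. If some edge of some $G_a[S]$ has an endpoint labeled 0 in topic $a$, the weight is 0. Otherwise,
$$\nu(\phi)=(en)^{-|S|}\prod_{a=1}^s s^{-\alpha_a(\phi)},$$
where $\alpha_a(\phi)$ is the independence number of the subgraph of $G_a[S]$ induced by the vertices labeled 1. The empty labeling has weight 1.

Consider extending $\phi$ to a vertex $i\notin S$, and fix a topic $a$.

- If $i$ has a neighbor in $S$, only the label 1 can give nonzero weight, and $\alpha_a$ does not decrease.
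- If it has none, the label 0 leaves $\alpha_a$ unchanged, and the label 1 increases it by exactly one.

Also, extensions of a labeling of weight zero have weight zero. Hence the extensions of $\phi$ to $i$ have total weight at most
$$\frac{(1+1/s)^s}{en}\,\nu(\phi)\le\frac{\nu(\phi)}{n}.\tag{7}$$

Let $M_h(\phi)$ be the total weight of the extensions of $\phi$ by exactly $h$ vertices. Each extension by $h+1$ vertices arises from an extension by $h$ vertices and one of at most $n$ further vertices. So (7) gives $M_{h+1}(\phi)\le M_h(\phi)$, and consequently
$$P(\phi):=\sum_{h\ge0}(-1)^hM_h(\phi)\ge0.$$
For $\phi\subseteq\psi$, the partial labelings between $\phi$ and $\psi$ form a Boolean lattice. Inclusion–exclusion therefore gives
$$\sum_{\psi\supseteq\phi}P(\psi)=\nu(\phi).\tag{8}$$
Taking $\phi$ empty shows that $P$ is a probability distribution. Define $\mu_G$ by drawing $\psi\sim P$ and filling its missing rows with zeros.

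By inclusion–exclusion within $U$, the distribution of the restriction of $\psi$ to $U$ is determined by the probabilities $\Pr[\psi\supseteq\phi]$ for $\phi$ with domain inside $U$. By (8) these equal $\nu(\phi)$, which depends only on the subgraphs induced on $U$. This proves the first claim. For a full labeling $y$ we have $\mu_G(y)\ge P(y)=\nu(y)$, which proves the second. ∎

### 5.3 Proof of Theorem 1.2

Let $\mathcal M$ be the learner, and set
$$J=\lceil\log_2(24d^2)\rceil,\quad s=\min\{m,\lfloor d/J^2\rfloor\},\quad n=1+\left\lfloor\frac{s}{2\cdot10^4J}\right\rfloor,\quad g=\left\lceil\frac1{10\varepsilon}\right\rceil,\quad N=2^{sJ^2}.$$
Let $\varepsilon_0=g\varepsilon\le1.1$ and $\delta_0=ge^{g\varepsilon}\delta\le3.4/d$. For large $d$ we have $1\le n\le s\le d/J^2$ and $J\ge15$, so the numerical conditions of Lemma 5.1 hold. We first construct a hard sequence that uses $N$ experts.

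**From the learner to a guesser.** Given $(G,y)$, draw $N$ independent matrices from $\mu_G$, one per expert. Let $x_{j,a}\in\{0,1\}^N$ list their $(j,a)$ entries. For $j=1,\dots,n$, send $g$ new users to $\mathcal M$, one after another, each holding the conversation
$$(x_{j,1},y_{j,1}),\ \dots,\ (x_{j,s},y_{j,s}).$$
Let $z_{j,a}$ be the fraction of these $g$ users whose $a$th prediction is 1. The number of mistakes is at least $g\sum_{j,a}|z_{j,a}-y_{j,a}|$. We verify the three properties.

- **(G1)** follows from Lemma 5.2(1) with $U=[j]$, since $\mathcal M$ is online.
- **(G2)** Fix the advice, whose distribution does not depend on $y$. Consider the $a$th prediction given to one of the users of vertex $j$. Flipping $y_{j,a}$ changes the input preceding this prediction only in the conversations of at most $g-1$ earlier users. Complete the two prefixes with a common suffix and apply Fact 3.2. The probability of predicting 1 changes by at most $e^{0.1}-1+\delta_0\le1/8$.
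- **(G3)** Deleting edges at $i$ leaves the subgraphs induced on $[n]\setminus\{i\}$ unchanged. By Lemma 5.2(1), we can couple the advice so that it differs only at vertex $i$. The two sequences then differ in at most $g$ conversations, and Fact 3.2 applies.

By Lemma 5.1, there is a $J$-valid instance on which $\mathcal M$ makes at least $gns/3$ expected mistakes in these $gns$ rounds.

**Realizability.** We have
$$\log_2\big(4(en)^ns^{sJ}\big)\le2+sJ+sJ^2/2\le\log_2N.$$
By Lemma 5.2(2), some expert's matrix equals $y$, except with probability $e^{-4}$. Hence there is a fixed choice of advice, containing a perfect expert, on which $\mathcal M$ makes at least $(1/3-e^{-4})\,gns\ge gns/4$ expected mistakes.

**Using all the experts.** Run $Q=\lfloor d/(sJ^2)\rfloor\ge1$ such stages, with new users in each. Index the experts by $[N]^Q$, and let any remaining experts be duplicates. In stage $h$, an expert's advice depends only on its $h$th coordinate.

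Once the earlier stages are fixed, the continuation of $\mathcal M$ still satisfies Fact 3.2. So the argument above supplies a hard sequence for the next stage. The concatenation is realizable and has length $Qgns\le d^2/\varepsilon$. We can pad it to length $T$ with new users who repeat an earlier example. The expected number of mistakes is at least
$$\frac{Qgns}{4}=\Omega\left(\frac{ds}{\varepsilon J^3}\right)=\Omega\left(\frac{dm}{\varepsilon J^5}\right),$$
where we used $s\ge m/(2J^2)$. ∎

## A A Lemma on Sparse Bits

*Proof of Lemma 2.1.* We may assume $\alpha=\varepsilon/\sqrt{200r\Lambda}$. Set $\tau=2\Lambda/\varepsilon$ and $\kappa=\Lambda/r=50\tau^2\alpha^2$. Then $\kappa\le1$, $\tau\ge2$ and $\tau\alpha\le1$.

Consider a non-idle step with outcome $\sigma$. Let $\rho$ be the ratio of its probabilities under the first and second processes, so $\rho\in[e^{-\alpha},e^\alpha]$. The numbers $p(1-p')$ and $p'(1-p)$ have difference $p-p'$ and ratio in $[e^{-\alpha},e^\alpha]$. Thus, under the second process, $\rho$ has mean 1 and variance
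$$\frac{(p-p')^2}{p'(1-p')}\le(e^\alpha-1)^2p(1-p)\le3\alpha^2p.$$
Taylor's theorem gives $\rho^{\tau+1}\le1+(\tau+1)(\rho-1)+e\tau^2(\rho-1)^2$. Writing $\mathbb E_1,\mathbb E_2$ for expectations under the two processes, we get
$$\mathbb E_1[\rho^\tau]=\mathbb E_2[\rho^{\tau+1}]\le1+9\tau^2\alpha^2p.$$
Therefore
$$\mathbb E_1[\rho^\tau e^{-\kappa\sigma}]=\mathbb E_1[\rho^\tau]-p\left(\frac p{p'}\right)^{\tau}(1-e^{-\kappa})\le1+9\tau^2\alpha^2p-\frac{p\kappa}{2e}\le1.$$

Let $L$ be the likelihood ratio of the whole output. Iterating this bound, and using that at most $r$ bits equal 1, gives $\mathbb E_1[L^\tau]\le e^{\kappa r}=e^\Lambda$. By Markov's inequality, $\Pr_1[L>e^\varepsilon]\le e^{\Lambda-\tau\varepsilon}=e^{-\Lambda}$. This proves one direction, and the other is symmetric. ∎

## B Extension to General Label Sets

In Lemma 5.2, every vertex adds to the logarithm of the number of experts. A large label set lets us avoid this cost, and so use about $d/\varepsilon^2$ distinct vertices.

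*Proof of Theorem 1.3.* Set
$$J=\lceil\log_2(24d^2/\varepsilon^2)\rceil,\qquad s=\lfloor d/(2J)\rfloor,\qquad n=1+\left\lfloor\frac{s}{10^4J\varepsilon^2}\right\rfloor.$$
The assumption on $d$ gives $1\le s\le d/10$, and $n\le s/\varepsilon^2$. The conditions of Lemma 5.1 hold with $(\varepsilon_0,\delta_0)=(\varepsilon,\delta)$.

**The class.** A *record* is a triple $(i,K,C)$ with $i\in[n]$ and $K,C\in\{0,1\}^{n\times s}$. For $i<j$, the records $(i,K,C)$ and $(j,K',C')$ are *adjacent in topic $a$* if $K[j,a]\ne C'[i,a]$. A tuple $R=(r_1,\dots,r_n)$, in which $r_i$ has first entry $i$, thus defines $s$ graphs on $[n]$.

The domain consists of all pairs (record, topic). For each $R$ and $y$ that form a $J$-valid instance, the class contains the hypothesis
$$h_{R,y}(r,a)=\begin{cases}y_{i,a}&\text{if }r=r_i\text{ for some }i,\\ \langle R,y\rangle&\text{otherwise,}\end{cases}$$
where $\langle R,y\rangle\notin\{0,1\}$ is a label that names the hypothesis.

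**Its dimension.** Consider the learner that predicts 1 on $(r,a)$ if $r$ equals, or is adjacent in topic $a$ to, a record already labeled 1 in that topic. Otherwise it predicts 0. Once it sees a name, it follows the named hypothesis.

Before the first name appears, all records presented belong to $R$. By validity, every prediction of 1 on them is correct. In each topic, the records on which the learner wrongly predicts 0 form an independent set with label 1, so there are at most $J$ of them. The first name costs one more mistake. Hence the Littlestone dimension is at most $sJ+1\le d$.

**The guesser.** Given $(G,y)$, draw $C_1,\dots,C_n$ independently and uniformly. For $i<j$ set
$$K_i[j,a]=C_j[i,a]\oplus\mathbf 1\{\{i,j\}\in G_a\},$$
and set the other entries of $K_i$ to zero. The records $r_i=(i,K_i,C_i)$ define exactly the graphs $G$. For $j=1,\dots,n$, user $j$ presents $(r_j,1),\dots,(r_j,s)$ to the private learner, with labels $y_{j,1},\dots,y_{j,s}$. Let $z_{j,a}$ indicate that the corresponding prediction is 1.

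In the first $j$ records, every edge indicator involving a later vertex is masked by an independent uniform bit, which gives (G1). The records do not depend on $y$, and each prediction precedes its label, which gives (G2). With the matrices $C_j$ fixed, deleting the edges from $i$ to later vertices changes only $K_i$. This affects one conversation, so Definition 3.1 gives (G3).

By Lemma 5.1, some $J$-valid instance causes at least $ns/3$ expected mistakes. Every sequence generated from this instance is realizable and has length $ns\le d^2/\varepsilon^2$. Fixing the matrices $C_j$ suitably, and padding as before, we obtain a sequence with at least
$$\frac{ns}{3}=\Omega\left(\frac{d^2}{\varepsilon^2J^3}\right)$$
expected mistakes. ∎
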